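# The Price of Dictionary Invariance in Sparse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A structured dictionary is often modeled as a well-behaved one whose rows have been mixed and whose columns have been rescaled. Either distortion alone is harmless to $\ell_1$ minimization, and the Type II Bayesian cost function is unaffected by both together. We ask how much of the performance of $\ell_1$ on the undistorted dictionary an *efficient* estimator can retain. Assuming the randomized Exponential Time Hypothesis, we determine the answer for two standard forms of the $\ell_1$ guarantee. If $\ell_1$ exactly recovers $k$ nonzeros, an efficient invariant estimator can guarantee only $O(1)$ of them, as exhaustive search already does. If $\ell_1$ recovers $k$ nonzeros stably in the $\ell_2/\ell_1$ sense, then any constant multiple of $\sqrt k$ can be guaranteed, and no faster growth can. The lower bounds hold for binary dictionaries that differ from incoherent ones by diagonal scalings alone.

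## 1 Introduction

Consider the noiseless observation model

$$\boldsymbol y=\Phi\boldsymbol x_0,\qquad \Phi=W\widetilde\Phi D, \tag{1}$$

where $\boldsymbol x_0\in\mathbb R^m$ is sparse, $\widetilde\Phi\in\mathbb R^{n\times m}$ has unit $\ell_2$ norm columns, $W$ is invertible, and $D$ is invertible and diagonal. We observe only $\Phi$ and $\boldsymbol y$. The hidden dictionary $\widetilde\Phi$ is assumed to be favorable to the $\ell_1$ norm, so that someone who knew $D$ could find $\boldsymbol x_0$ by solving

$$\min_{\boldsymbol x}\ \sum_i w_i|x_i|\qquad\text{s.t. }\Phi\boldsymbol x=\boldsymbol y \tag{2}$$

with $w_i=|D_{ii}|$.

Wipf [20] studied this model with MEG/EEG source localization in mind. As noted there, $W$ alone does not change (2), and $D$ alone is removed by column normalization. When both are present, the column norms no longer reveal $D$. Two remedies are offered in [20]: a Type II cost function whose minima are invariant to $W$ and $D$, and a joint normalization of rows and columns. Neither comes with a proof that it efficiently recovers what $\ell_1$ would have recovered from $\widetilde\Phi$. We ask whether any method can.

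Section 2 makes the question precise, and Section 3 examines what preprocessing achieves. Section 4 gives the main result, a lower bound for all efficient estimators. Proofs are in the Appendix.

## 2 Invariant Recovery Guarantees

We measure the quality of a dictionary in two ways. The *exact order* $k_1(\Phi)$ is the largest $k$ such that unweighted $\ell_1$ minimization recovers every $k$-sparse vector. Equivalently, $\|\boldsymbol v_S\|_1<\frac12\|\boldsymbol v\|_1$ for all nonzero null vectors $\boldsymbol v$ and all $|S|\le k$; see [12]. The *stable order* is

$$k_2(\Phi)\triangleq\min_{\Phi\boldsymbol v=0,\ \boldsymbol v\ne0}\ \|\boldsymbol v\|_1^2/\|\boldsymbol v\|_2^2 . \tag{3}$$

Up to constants, this is the largest $k$ for which the $\ell_2$ error of $\ell_1$ minimization is always at most $k^{-1/2}$ times the best $k$-term $\ell_1$ approximation error. A small restricted isometry constant at order $k$ implies $k_2=\Omega(k)$ [13].

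Let $g$ be non-decreasing. An estimator has the *invariant guarantee* $g(k_j)$ if it recovers $\boldsymbol x_0$, with probability at least $2/3$, whenever (1) holds and $\|\boldsymbol x_0\|_0\le g(k_j(\widetilde\Phi))$. Inputs are rational, and *efficient* means polynomial time.

Minimizing the $\ell_0$ norm gives the invariant guarantee $k_1$, so any obstruction must be computational. We assume the randomized Exponential Time Hypothesis (ETH): for some $c>0$, no bounded-error algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c\nu})$ [11].

## 3 Standardizing Structured Dictionaries

The normalization in [20] transforms $\Phi$ to have unit norm columns and orthogonal rows of equal norm, as in Forster's transform [9]. It can fail even when $\widetilde\Phi$ is nearly ideal.

**Lemma 1.** For every $\delta\in(0,1)$ there is a $c>0$ such that, for all large $n$, some $n\times2n$ dictionary $\Phi=W\widetilde\Phi D$ has unit norm columns, $\Phi\Phi^T=2I$, and $k_1(\Phi)\le1$, although $\widetilde\Phi$ has restricted isometry constant at most $\delta$ at order $cn$.

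A safer approach is to search for weights that come with a certificate. The next result is a small extension of the verifiable conditions of Juditsky and Nemirovski [12], with subsets enumerated as in [7]. We include it as a benchmark.

**Lemma 2.** Suppose $k_2(\widetilde\Phi)\ge k\ge25s$. A linear program of size $nm^{O(1+s^2/k)}$, formed from $\Phi$, $k$ and $s$, produces weights for which (2) recovers every $s$-sparse vector.

A square-root loss also occurs for the rescaled Lasso of [14]. For noisy regression with Gaussian designs, [3, 14] give evidence from low-degree polynomials that this exponent is necessary. Preconditioning results for random supports appear in [5].

Existing worst-case bounds address other questions. Those for sparse regression [10, 15] do not promise that a rescaled $\ell_1$ program succeeds. Those for computing null space constants [18] or approximating (3) [2] concern certification, and $\ell_1$ minimization can be run without a certificate.

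## 4 Analysis

### 4.1 Hardness of Removing $W$ and $D$

**Theorem 1.** Assume randomized ETH. For every $p$ there is a $B$ such that the following holds for each sufficiently large fixed $s$. No algorithm running in time $O((m+n)^p)$ recovers every $s$-sparse $\boldsymbol x_0$ in (1) with probability $2/3$, even when all of the following are promised:

1. $k_1(\widetilde\Phi)\ge m^{1/s^4}$.
2. $k_2(\widetilde\Phi)\ge s^2/B$.
3. Distinct columns of $\widetilde\Phi$ have inner product at most $B/s$ in magnitude.
4. $\Phi$ has entries in $\{0,1\}$, $\boldsymbol x_0$ has entries in $\{0,\pm1\}$, and both $W$ and $D$ are diagonal with condition number at most $s$.

The constant in the running time may depend on $s$. Thus the sparsity remains fixed while the number of nonzeros that $\ell_1$ could recover from $\widetilde\Phi$ grows as a power of $m$.

### 4.2 The Attainable Guarantees

**Corollary 1.** Assume randomized ETH.

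(a) An efficient estimator can have the invariant guarantee $g(k_1)$ only if $g$ is bounded. For every constant $b$, the guarantee $\min\{b,k_1\}$ is attainable.

(b) An efficient estimator can have the invariant guarantee $g(k_2)$ only if $g(k)=O(\sqrt k)$. For every constant $b$, the guarantee $\min\{b\sqrt{k_2},k_2/25\}$ is attainable.

Part (a) excludes even a guarantee such as $\log\log k_1$. Both parts apply to methods that adapt their weights to $\boldsymbol y$, including Type II. It is remarked in [20] that the initialization and updates of a Type II algorithm may depend on $W$ and $D$ even though the cost function does not. Corollary 1 shows that removing this dependence has a price: an efficient routine whose success is fully invariant must fail on some problems that plain $\ell_1$ solves.

### 4.3 The Hard Dictionaries

We encode a clique by a bivariate polynomial. Columns are possible restrictions of this polynomial to lines and parabolas, and rows check agreement at crossings, as in low-degree testing [17]. The clique gives one sparse linear dependency. The main task is to prove that every null vector is very diffuse outside its support. Small weights on that support then make $\ell_1$ succeed, but finding suitable weights is as hard as finding the clique.

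To bound incidences among columns, we specialize the crossing positions to a few values and count connected components. This extends an idea from discrete tomography [16], using the connectivity argument of [4]. Large dense configurations still exist, but the same count shows that they have few degrees of freedom, so randomly deleting columns destroys them. Expansion is converted to an $\ell_1$ inequality as in [1]. Interpolation with multiplicities [8] then gives the bound on $k_2$ without logarithmic loss.

## 5 Conclusion

Invariance to row mixing and column scaling is available at the level of cost functions, but under ETH it is expensive for algorithms. Exact recovery guarantees collapse to a constant, and stable ones shrink to their square root. These are worst-case statements, so they are consistent with the empirical success of Type II in [20]. Our construction has $m$ much larger than $s$, and it does not provide restricted isometry at order $s^2$. The corresponding lower bound under that stronger promise is left open.

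## Appendix

***Proof of Lemma 1***: Write $\mathbb R^n=\mathbb R\boldsymbol e_0\oplus\mathbb R^{n-1}$. On the second summand, let $H$ be a uniformly random orthogonal matrix, $\boldsymbol u$ the constant unit vector, and $P$ the projection onto $\boldsymbol u^\perp$. For any $\delta'>0$ and small enough $c$, spherical concentration and a union bound show that, with high probability, all $cn\times cn$ submatrices of $H$ have norm at most $\delta'$. The same holds for any $cn$ entries of $\boldsymbol u$ or $H^T\boldsymbol u$. So we may fix $H$ such that the column-normalized version $A$ of $P[I,H]$ has restricted isometry constant below $\delta$.

Let $U$ rotate the plane of $\boldsymbol e_0,\boldsymbol u$ by a small angle $\epsilon>0$, and set $\Phi=[I,\ U\,\mathrm{diag}(1,H)]$. The identity $U\boldsymbol e_0=\cos\epsilon\,\boldsymbol e_0+\sin\epsilon\,\boldsymbol u$ gives a null vector with most of its $\ell_1$ norm on two entries. Hence $k_1(\Phi)\le1$.

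Now map $\boldsymbol e_0,U\boldsymbol e_0$ to $\theta\boldsymbol e_0,\theta\boldsymbol u$, fix the orthogonal complement of their span, and normalize the columns. As $\theta\to0$, the result tends to the direct sum of $I_2$ and $A$. A small $\theta$ gives $\widetilde\Phi$. ∎

***Proof of Lemma 2***: Put $l=\lceil25s^2/k\rceil\le s$ and $\theta=l/(5s)$. Seek $\boldsymbol w\ge1$ and, for each $\boldsymbol\sigma\in\{0,\pm1\}^m$ with $l$ nonzeros, a vector $\boldsymbol h_\sigma$ such that

$$|\sigma_iw_i-\boldsymbol\phi_i^T\boldsymbol h_\sigma|\le\theta w_i\quad\text{for all }i.$$

By duality, this says that $\sum_{i\in S}w_i|v_i|\le\theta\sum_iw_i|v_i|$ for all null vectors and all $|S|=l$. A multiple of $(|D_{ii}|)$ is feasible, by Cauchy–Schwarz and $\sqrt{l/k}\le\theta$. For any feasible $\boldsymbol w$, a set of $s$ entries carries at most a fraction $\lceil s/l\rceil\theta\le2/5$ of the weighted norm, which implies recovery. ∎

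### Construction for Theorem 1

Fix an integer $q\ge2$. The letter $C$ denotes constants depending only on $q$. We take $s$ large given $q$, and then $N$ large given $s$.

**Anchors.** Let $\mathcal F$ be the rational span of the monomials $\xi^i\eta^j$ with $i+2j\le q$. Its dimension $\kappa$ is at least $\max\{4,q^2/4\}$. Define the *anchors*

$$(\xi_u,\eta_u)=(2^u,2^{u(q+1)}),\qquad 0\le u<\kappa.$$

Evaluation at the anchors is a bijection $\mathcal F\to\mathbb Q^\kappa$, since its matrix is Vandermonde with distinct nodes $2^{i+(q+1)j}$. Let the integer $h_0>0$ clear the denominators of its inverse.

A *type* is one of the $E=\binom\kappa2$ pairs $e=\{u,u'\}$. Put $\omega_e=(\xi-\xi_u)(\xi-\xi_{u'})$, and let $\ell_e\in\mathbb Z[\xi]$ be the remainder of $\xi^{q+1}$ modulo $\omega_e$.

**Tracks.** Let $\Delta$ be the largest multiple of $E$ with $2\Delta\le s$. The *tracks* are $\Delta$ lines $\xi=c_i$ and $\Delta$ parabolas $\eta=\ell_e+\tau_j\omega_e$, with $\Delta/E$ parabolas of each type. A parabola passes through both anchors of its type. Lines are parameterized by $\eta$ and parabolas by $\xi$. Each track crosses those of the other kind at $\Delta$ parameter values, called its *positions*.

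Set $q'=q(\kappa+1)$. Choose the integers $c_i,\tau_j$, independently of $N$, so that:

- **(G1)** For every track and every assignment of classes in $\{0,\dots,q'\}$ to its positions, the positions equal their classes modulo some prime exceeding $q'$.
- **(G2)** For every assignment of classes in $\{0,\dots,q\}$ to the tracks, the $c_i,\tau_j$ equal their classes modulo some prime exceeding $q'$.

This is possible by the Chinese remainder theorem, with a separate prime for each requirement. For (G1) on a line, impose $c_i\equiv0$ and solve for each $\tau_j$, using that $\omega_e(0)$ is a power of two. These conditions imply that the positions on a track are distinct and that $\omega_e(c_i)\ne0$.

**Columns.** Take a graph on $\{1,\dots,N\}$ and vertex lists $V_0,\dots,V_{\kappa-1}$. For now, suppose exactly one clique $(z_u)$ has $z_u\in V_u$ for all $u$. Let $f_0\in\mathcal F$ have anchor values $h_0z_u$.

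A *candidate* is a track together with an integer polynomial $g$ of degree at most $q$ in its parameter. Its coefficients are bounded by $O(N)$, with the bound large enough to admit the restrictions of every $f\in\mathcal F$ with anchor values in $\{h_0,2h_0,\dots,Nh_0\}$. On a parabola of type $\{u,u'\}$, we also require $g(\xi_u)/h_0$ and $g(\xi_{u'})/h_0$ to be adjacent vertices in $V_u$ and $V_{u'}$. There are at most $N^{q+2}$ candidates.

The graph of $g$ over its track is a curve in $\mathbb Q^3$. Its $\Delta$ points above the crossings are its *rows*. Distinct candidates share at most $q$ rows. Write $\mathcal R(A)$ for the set of rows of the members of $A$.

The $2\Delta$ restrictions of $f_0$, and their rows, are called *true*. All others are *false*. A false candidate has at most $q$ true rows.

Keep each candidate independently with probability $N^{-1/\Delta}$. The kept candidates are the *columns*, and $\Psi$ is their row-column incidence matrix. All true candidates are kept with probability $N^{-2}$. We condition on this event, which does not affect the false ones.

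### Incidence Bounds

A *sheet* of type $e$ is a function $F(\xi,\tau)$, where $\tau=(\eta-\ell_e)/\omega_e$ and $F$ is a rational-coefficient polynomial of degree at most $q$ in each argument. Sheets are compared as rational functions of $(\xi,\eta)$. We use two kinds of configuration, each with an associated linear system.

A *family* of size $r$ is either

- a set of $r$ false columns on one track, or
- a set of $r$ sheets, each restricting to columns on at least $q+1$ lines, that can be matched to $r$ distinct false columns among their restrictions.

In the second case, multiply the sheets by $\prod_u(\xi-\xi_u)^q$, regard them as polynomials in $\xi$, and take the $c_i$ as positions. In both cases the members are polynomials of degree at most $q'$ with coefficients in a space of dimension at most $q+1$. The *collision count* of a family $U$ with positions $\theta_j$ is

$$\mathrm{col}(U)\triangleq\sum_j\big(r-|\{g(\theta_j):g\in U\}|\big).$$

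Its system has an unknown scalar polynomial $h_a$ of degree at most $q'$ for each member. It requires $h_a(\theta_j)=h_b(\theta_j)$ whenever members $a,b$ agree at $\theta_j$. Each coordinate of the family is a solution.

An *$e$-graph* of size $r$ has $r$ false columns as vertices, lying on lines and type $e$ parabolas. Each edge joins a line column to a parabola column with which it shares a row, and different edges use different rows. A vertex therefore has at most one neighbor on each track. The system has an unknown polynomial of degree at most $q$ for each vertex, and the equation $h_a(\tau_j)=h_b(c_i)$ for each edge from $a$ on line $i$ to $b$ on parabola $j$. The columns themselves, written in the coordinates $(\xi,\tau)$, form a solution.

Put $R=\Delta^3$ and $K=N^{1/\Delta^3}$.

**Lemma 3.** With probability $1-o(1)$, every family or $e$-graph of size $2R<r\le K$ has a rational solution space of dimension greater than $r/\Delta^2$.

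*Proof.* There are at most $(2r\Delta)^{2r\Delta}\le N^{3r/\Delta^2}$ ways to specify the system and the tracks of the $r$ associated columns. Each coefficient of a member ranges over a fixed set of at most $N^C$ values. For sheets this holds because a sheet is determined by its type and $q+1$ line candidates.

A vector in a given $d$-dimensional subspace is determined by $d$ suitable coordinates. So a system of dimension at most $r/\Delta^2$ has at most $N^{Cr/\Delta^2}$ realizations. Each requires $r$ specified false candidates to be kept, which has probability $N^{-r/\Delta}$. For large $\Delta$, the union bound is at most $\sum_{r\ge1}N^{-r/(2\Delta)}=o(1)$. ∎

Assume this event from now on. For a configuration of size $r\ge2$, put $\rho=\min\{r,R\}$ and $\Lambda=\log(2\rho)$. Call a nonempty subset *small* if its size is at most $\min\{R,r/2\}$. There can be at most $h$ disjoint larger subsets, where $h=1$ if $r\le2R$ and $h=r/R$ otherwise. Choose an integer $J\le C\Lambda$ with

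$$(3/4)^J\le\frac1{8(q'+1)^2\rho}.$$

We use the following observation twice. Suppose a growing random graph starts with at most $r$ components and never creates a new one. Suppose also that, in each round, all but $h'$ components merge with another with conditional probability at least $1/2$. A count of $X$ then falls in expectation by at least $(X-h')/4$. After $J$ rounds,

$$\mathbb EX\le h'+r(3/4)^J. \tag{4}$$

**Lemma 4.** A family of size $r\le K$ has $\mathrm{col}(U)\le Cr\log^2(2\min\{r,R\})$.

*Proof.* Let $r\ge2$ and $\lambda=(q'+1)J$. We claim that some small subset has agreements with its complement at no more than $\lambda$ positions. Suppose otherwise.

Give each position an independent uniform class in $\{0,\dots,q'\}$ and round in $\{1,\dots,J\}$. For a fixed class, proceed through the rounds, joining members that agree at a position of that class and round. A small component has outside agreements at more than $\lambda$ positions, none used so far in this class. It therefore merges in the next round with probability at least $1-(1-1/\lambda)^\lambda>1/2$. By (4), for some assignment the number of components, summed over classes, is at most $(q'+1)h+r/(8\rho)$.

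Reduce the system modulo the prime from (G1). The value $h_a(l)$ is then constant on each component of class $l$, and these values determine all the $h_a$. Rank cannot increase under reduction, so the component total bounds the rational solution dimension.

If $r>2R$, this dimension is at most $Cr/R$, contradicting Lemma 3. If $r\le2R$, it is at most $q'+1$. Then every solution has all $h_a$ equal, although the members are distinct. The claim follows.

Split off the small subset $U_1$ and recurse on both parts. The split removes at most $\lambda|U_1|$ collisions, and each member lies on the small side at most $1+\log_2\rho$ times. ∎

**Lemma 5.** An $e$-graph of size $r\le K$ can be partitioned into parts, each consisting of restrictions of one type $e$ sheet, with at most $Cr\log^3\Delta$ edges between parts.

*Proof.* Let $\lambda$ be a sufficiently large constant multiple of $\Lambda^2$. Suppose $r\ge2$ and every small subset has outside neighbors on more than $\lambda$ tracks. We show that the whole graph lies on one sheet. The recursion from Lemma 4 then finishes the proof, since a small subset $U_1$ violating this supposition has at most $\lambda|U_1|$ outgoing edges.

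Give each track an independent uniform class in $\{0,\dots,q\}$. Independently give it round $0$ with probability $1/2$, and otherwise a uniform round in $\{1,\dots,J\}$. Fix classes $l,l'$. Lines of class $l$ and parabolas of class $l'$, with their vertices, become *active* in their assigned rounds.

Call a vertex *covered* if it or a neighbor is active in round $0$. Each vertex has neighbors on more than $\lambda$ tracks, so the number $Y$ of uncovered vertices satisfies

$$\mathbb EY\le r\Big(1-\frac1{2(q+1)}\Big)^\lambda\le\frac r{16(q+1)^2\rho^2}.$$

Follow the components formed by active covered vertices. No new ones appear after round $0$. At most $\rho Y$ components lie within distance two of an uncovered vertex. Let $\mathcal C$ be any other component.

A *bridge* is a path from $\mathcal C$ to another component with one or two inner vertices, all inactive. Take a maximal collection of bridges whose sets of inner tracks are disjoint. In the next round these become active independently, each with probability at least $(2J(q+1))^{-2}$. If there are more than $\lambda/2$ of them, $\mathcal C$ merges with probability at least $1/2$.

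Otherwise their inner tracks form a set $Z$ of size at most $\lambda$ that meets every bridge. Let $U_{\mathcal C}$ consist of $\mathcal C$ and its neighbors off $Z$. Every outside neighbor of $U_{\mathcal C}$ lies on $Z$. Indeed, one off $Z$ is covered, so it belongs or is adjacent to another component, giving a bridge that avoids $Z$. Hence $U_{\mathcal C}$ is not small. The sets $U_{\mathcal C}$ are disjoint, since a common vertex would also give such a bridge. So this case occurs for at most $h$ components.

Apply (4) with $h'=h+\rho Y$, and allow $Y$ further components for uncovered vertices. For some assignment, the number of active components, summed over $(l,l')$, is at most

$$(q+1)^2h+\frac r{4\rho}.$$

Modulo the prime from (G2), the values $h_a(l')$ on lines and $h_b(l)$ on parabolas agree throughout each such component. As before, the total bounds the rational solution dimension. Lemma 3 excludes $r>2R$, so the dimension is at most $(q+1)^2$. The graph occupies at least $q+1$ lines, so restrictions of sheets already supply that many independent solutions. Every solution therefore comes from a sheet. ∎

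**Lemma 6.** Let $\delta=1/(4E)$. Any set $A$ of at most $K$ false columns has at least $(1+\delta)\Delta|A|/2$ false rows.

*Proof.* Let $r=|A|$, and split $A$ into line columns $A_L$ and parabola columns $A_P$. Lemma 4, applied on each track, gives

$$|\mathcal R(A_L)|+|\mathcal R(A_P)|\ge\Delta r-Cr\log^2\Delta. \tag{5}$$

Choose one edge for each row common to these two sets. This gives an $e$-graph for each type, containing all of $A_L$. Partition each by Lemma 5.

Call a part *large* if it has a parabola column and at least $\beta$ line columns, where $\beta$ is a sufficiently large constant multiple of $\log^2\Delta$. Edges between parts, or inside parts that are not large, number at most $Cr\log^3\Delta$. Call a line column *full* if its part is large for every type.

The $E$ sheets containing a full column cannot all be the same function $f$. If they were, the denominator of $f$ would divide $\omega_e^q$ for two disjoint pairs $e$, so $f$ would be a polynomial. Let $d$ be the largest value of $i+2j$ among its monomials. The coefficient of $\xi^d$ in $f(\xi,\ell_e+\tau\omega_e)$ is $\sum_{i+2j=d}f_{ij}\tau^j\ne0$, so $d\le q$ and $f\in\mathcal F$. Since $f$ restricts to a parabola column of every type, its anchor values encode a clique from the lists. Thus $f=f_0$, and the column would be true.

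The distinct sheets of the large parts form a family, each matched to a parabola column in its part. Its size is at most $E|A_L|/\beta$. By the preceding paragraph, each full column accounts for a separate collision in this family. Lemma 4 and the choice of $\beta$ show that at most half of $A_L$ is full.

A line column that is not full has at most $\Delta-\Delta/E$ edges inside large parts. The number of edges inside large parts is therefore at most

$$\Delta\min\Big\{\Big(1-\frac1{2E}\Big)|A_L|,\ |A_P|\Big\}\le\frac{2E-1}{4E-1}\Delta r.$$

Subtract the common rows, and at most $qr$ true rows, from (5). At least $\frac{2E}{4E-1}\Delta r-Cr\log^3\Delta$ rows remain, which suffices for large $\Delta$. ∎

### Null Vectors

**Lemma 7.** Let $\boldsymbol v$ be the restriction of a null vector of $\Psi$ to the false columns. Then

$$\|\boldsymbol v_S\|_1\le\tfrac14\|\boldsymbol v\|_1\ \text{ for }|S|\le K/(2\Delta)^{32E},\qquad \|\boldsymbol v\|_2\le\frac C\Delta\|\boldsymbol v\|_1 .$$

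*Proof.* All columns in this proof are false. On a false row the entries of $\boldsymbol v$ sum to zero. The total magnitude outside a set $A$ on that row is thus at least twice the largest magnitude in $A$, minus the total in $A$. Sum over the false rows of $A$, and integrate Lemma 6 over the sets $\{a\in A:|v_a|>\theta\}$. For $|A|\le K$ this gives

$$\delta\Delta\|\boldsymbol v_A\|_1\le\sum_{b\notin A}|v_b|\,|\mathcal R(b)\cap\mathcal R(A)|. \tag{6}$$

*The first bound.* Set $A_0=S$. Form $A_{j+1}$ by adding all columns that share more than $\delta\Delta/8$ rows with $A_j$. For any set $A'$ of at most $K$ columns, Lemma 4 gives

$$\sum_{b\in A'}|\mathcal R(b)\cap\mathcal R(A_j)|\le2\Delta|A_j|+C|A'|\log^2\Delta.$$

A set of $\Delta|A_j|$ added columns would violate this, so $|A_{j+1}|\le2\Delta|A_j|$. By (6),

$$\delta\|\boldsymbol v_S\|_1\le\|\boldsymbol v_{A_{j+1}\setminus A_j}\|_1+\tfrac\delta8\|\boldsymbol v\|_1 .$$

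Averaging over $0\le j<32E=8/\delta$ proves the first bound.

*Removing the tail on each track.* Normalize $\|\boldsymbol v\|_1=\Delta$, and let $\sigma_i$ be the $\ell_1$ norm on track $i$. Start with its $r\le\Delta^2$ largest entries. Repeatedly add a column on that track sharing more than $C'\log^2(2r)$ rows with the current set. For a large constant $C'$, Lemma 4 forces this to stop before $r$ additions. Columns on other tracks share at most one row with the resulting set. By (6), the $r$ largest magnitudes sum to at most

$$C\big(1+\sigma_ir^{1/4}/\Delta\big). \tag{7}$$

Let $\boldsymbol v'$ retain all entries on tracks with $\sigma_i\le1$, and the largest $r_i=\lfloor\Delta/\sigma_i\rfloor$ on each other track. Then $\boldsymbol v'$ has $\ell_1$ norm at most $C$ on every track.

A discarded entry of rank $r\le\Delta^2$ is at most $1/r$ times (7), and later entries are at most $\sigma_i/\Delta^2$. The discarded squares on track $i$ thus sum to at most $C(1/r_i+\sigma_i^2/\Delta^2)\le C\sigma_i/\Delta$. Hence $\|\boldsymbol v-\boldsymbol v'\|_2\le C$. It remains to show $\|\boldsymbol v'\|_2\le C$, and we may assume $\boldsymbol v'\ne0$.

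*Interpolation.* Put $\mu_a=\lceil M|v_a'|\rceil$, with $M$ so large that $\|\boldsymbol\mu\|_2\le2M\|\boldsymbol v'\|_2$. For a given column, use three polynomial coordinates on $(\xi,\eta,\zeta)$-space: the track parameter $t$, the track equation $\pi$, and $\zeta-g(t)$. A polynomial of total degree at most $d$ becomes

$$\sum_{j,l}Q_{jl}(t)\,\pi^j(\zeta-g)^l,\qquad \deg Q_{jl}\le qd. \tag{8}$$

Its *order* along the column is the least $j+l$ with $Q_{jl}\ne0$. Order at least $\mu_a$ imposes at most $q(d+1)\mu_a^2$ linear conditions, while there are more than $(d+1)^3/6$ monomials. So for $d=\lfloor\sqrt{6q}\,\|\boldsymbol\mu\|_2\rfloor$, some nonzero polynomial has all the prescribed orders.

Divide out the highest power $\pi_i^{\gamma_i}$ of each track equation. Let $Q$ be the quotient and $\nu_a$ its orders. Then $\sum_i\gamma_i\le d$, and $\mu_a\le\gamma_i+\nu_a$ on track $i$. The restriction of $Q$ to $\pi_i=0$ is nonzero and divisible by every $(\zeta-g_a)^{\nu_a}$ on that track. So the $\nu_a$ sum to at most $d$ on each track.

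Let $\nu_P$ be the multiplicity of $Q$ at a row $P$. It is at least $\nu_a$ for each column through $P$. Counting zeros of a nonzero $Q_{jl}$ with $j+l=\nu_b$ in (8) gives

$$\sum_{P\in\mathcal R(b)}(\nu_P-\nu_b)\le qd .$$

For $\theta\ge d/\Delta$, the set $A_\theta=\{a:\nu_a>\theta\}$ has at most $2\Delta^2\le K$ members. If $b\notin A_\theta$ shares a row $P$ with it, then $\nu_b\le\theta<\nu_P$. Integrating (6) over these $\theta$ yields

$$\delta\Delta\sum_a(\nu_a-d/\Delta)_+|v_a|\le qd\Delta .$$

Thus $\sum_a\nu_a|v_a|\le Cd$, and

$$M\|\boldsymbol v'\|_2^2\le\sum_a\mu_a|v'_a|\le C\sum_i\gamma_i+\sum_a\nu_a|v_a|\le Cd\le CM\|\boldsymbol v'\|_2 .$$

This proves the second bound. ∎

### Completing the Reduction

***Proof of Theorem 1***: Let $\boldsymbol y$ be the true column on the first line, and let $\Phi$ be $\Psi$ with that column removed. The true line columns and the true parabola columns have the same sum. So $\boldsymbol y=\Phi\boldsymbol x_0$, where $\boldsymbol x_0$ is $\pm1$ on the set $T$ of the remaining $2\Delta-1$ true columns and zero elsewhere. The clique can be read from $T$.

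*The hidden dictionary.* Let $W$ be diagonal, with entry $\Delta$ on true rows and $1$ elsewhere. Set $D_{aa}=\|W^{-1}\boldsymbol\phi_a\|_2$ and $\widetilde\Phi=W^{-1}\Phi D^{-1}$. Then $D_{aa}=\Delta^{-1/2}$ on $T$, and $D_{aa}\in[\sqrt{\Delta-q},\sqrt\Delta]$ elsewhere. Inner products of distinct columns of $\widetilde\Phi$ lie in $[0,q/(\Delta-q)]$. Since $s/3\le\Delta\le s/2$, this gives promises 3 and 4.

Let $\Phi\boldsymbol v=0$. Let $r_{ij}$ be the total magnitude of the false entries on the true row above line $i$ and parabola $j$. Then $\sum_{i,j}r_{ij}\le q\|\boldsymbol v_{T^c}\|_1$. The true entry on parabola $j$ has magnitude at most $r_{1j}$, and the one on line $i$ has magnitude at most $\Delta^{-1}\sum_j(r_{1j}+r_{ij})$. Hence $\|\boldsymbol v_T\|_1\le3q\|\boldsymbol v_{T^c}\|_1$.

The null vectors of $\widetilde\Phi$ are the vectors $\widetilde{\boldsymbol v}=D\boldsymbol v$. For $\boldsymbol v\ne0$ and $|S|\le K/(2\Delta)^{32E}$, Lemma 7 gives

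$$\frac{\|\widetilde{\boldsymbol v}_S\|_1}{\|\widetilde{\boldsymbol v}\|_1}\le\sqrt{\frac\Delta{\Delta-q}}\Big(\frac14+\frac{3q}\Delta\Big)<\frac12,\qquad \frac{\|\widetilde{\boldsymbol v}\|_2}{\|\widetilde{\boldsymbol v}\|_1}\le\frac C\Delta .$$

As $m\le N^{q+2}$, we have $m^{1/s^4}=o(K)$ for large $s$. Promises 1 and 2 follow, with $B$ depending only on $q$.

*Isolating a clique.* Given any graph containing a $\kappa$-clique, choose the lists at random, in the spirit of [19]. For each $u$, pick $j$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+2\}$ and put each vertex in $V_u$ with probability $2^{-j}$.

Suppose the earlier lists admit exactly one prefix of an ordered $\kappa$-clique, and let $X$ be the set of its possible next vertices. With probability $\Omega(1/\log N)$ we have $2^{-j}|X|\in[1/4,1/2]$. In that case $|X\cap V_u|=1$ with probability at least $1/8$. The lists therefore isolate a clique with probability $\Omega(\log^{-\kappa}N)$.

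*Running time.* Suppose the algorithm in the theorem exists. Draw the lists and construct $\Psi$, which requires no knowledge of the clique. Try every column on the first line as $\boldsymbol y$, run the algorithm up to its time limit, and check whether the output identifies a clique. Repeating $O(N^2\log^\kappa N)$ times finds a clique with probability $2/3$ if one exists. The total time is $O(N^{c(p+1)q})$ for an absolute constant $c$.

Under randomized ETH, there is a $\gamma>0$ such that $\kappa$-clique has no bounded-error $O(N^{\gamma\kappa})$ algorithm for any large fixed $\kappa$ [6, 11]. (Split a 3-coloring instance into $\kappa$ blocks and use the proper colorings of the blocks as vertices.) Since $\kappa\ge q^2/4$, choosing $q$ large in terms of $p$ gives a contradiction. ∎

***Proof of Corollary 1***: On binary inputs, an efficient estimator runs in time $O((m+n)^p)$ for some $p$. Take $B$ and any sufficiently large $s$ from Theorem 1.

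For (a), an unbounded $g$ would satisfy $g(m^{1/s^4})\ge s$ for all large $m$, contradicting the theorem. Searching all supports of size at most $b$ for the sparsest solution attains the stated guarantee.

For (b), the theorem forces $g(s^2/B)<s$ for every large $s$, so $g(k)=O(\sqrt k)$. Conversely, solve the programs from Lemma 2 for all $s\le m$ and $l\le\min\{s,\lceil25b^2\rceil\}$. Using the weights from the largest feasible $s$ attains the stated guarantee in polynomial time. ∎
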